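# Maximal bias of sustained separable effects under erroneous records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trial records contain errors, especially when adherence is self-reported. We ask how far a fraction $\varepsilon$ of wrong records can move a sustained separable effect. With bounded weights, the sustained total effect moves by $O(\varepsilon)$, however long the follow-up. We show that the separable effect can move by order $\varepsilon\log(1/\varepsilon)$, and no further. For a treatment with no effect and perfect adherence, we determine the exact range of the g-formula under contamination: the largest spurious separable effect is $\frac{\varepsilon}{2}(3+\log\frac1{2\varepsilon})$. For general laws with $T$ follow-up intervals and weights bounded by $\Gamma$, we give a closed form for the maximal bias up to an additive $O(\Gamma\varepsilon)$, uniformly in $T$. No estimator improves on its leading term. The covariate partition that yields partial isolation halves the logarithm but does not remove it. A by-product is a sharp total variation form of the cut-and-paste lemma of communication complexity.

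*Keywords:* separable effects, sustained effects, adherence, contamination, maximal bias.

## 1. Introduction

Adherence is difficult to measure. González-Pérez, Wanis, Sarvet and Stensrud [1] extended separable effects [2, 3] to sustained treatments, and used them to study acute kidney injury in the Systolic Blood Pressure Intervention Trial (SPRINT) [4]. Their analysis counts participants as adherent when they say that they followed their treatment completely. Some of these statements are presumably wrong. The doubly robust estimator in [1] protects against misspecified models, but it takes the records at face value.

Here we ask how much a small fraction of wrong records can change a sustained separable effect. The question arises from the form of the g-formula in [1]. In each interval, it takes the competing event from one arm, the event of interest from the other, some covariates from the first arm, and the remaining covariates from the second. Over 30 intervals it can switch arms about 120 times, and a single wrong record can enter every factor.

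Errors of this kind are the subject of robust statistics [5] and of partial identification with corrupted data [6]. The conditioning of causal identification formulas has been studied in [7] and recently in [8], which relates instability to small treatment probabilities. We study an instability that persists when all weights are bounded. It is also distinct from sensitivity to the causal assumptions, considered for longitudinal path-specific effects in [9].

Two existing results give upper bounds for our problem. Acciaio, Hou and Pammer [10] proved that the adapted total variation distance between laws of $n$ variables is at most $2n-1$ times the ordinary one, with a sharp constant. This leads to a bias of order $T\varepsilon$. The Hellinger inequalities for communication protocols in [11] lead to order $\sqrt\varepsilon$, free of $T$. Neither gives the correct order for long follow-up. We determine that order, its constant, and the transition between short and long follow-up.

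Our starting point is that the reciprocals of the two separable-effect weights in [1] form a bi-martingale [12]. Given this observation, the order $\varepsilon\log(1/\varepsilon)$ can be anticipated from Burkholder's weak-type inequality [13]. For the exact results we use his method of biconcave functions [14], with a function built from bilinear and ruled pieces like those in [15]. Our extremal laws adapt the classical double-or-nothing martingale, and resemble the protocol for the AND function in [16].

Section 2 introduces the data structure, and Section 3 defines the errors and treats the total effect. Section 4 contains the main results. Estimation is considered in Section 5, followed by a numerical illustration in Section 6.

## 2. Observed data structure and notation

We use the strategy-centered encoding of [1], with $T$ intervals. Let $Z\in\{0,1\}$ be the initiated treatment. In interval $k$, let $S_k$ indicate that the individual is uncensored and adherent, $D_k$ the competing event, and $Y_k$ the event of interest. The covariates are partitioned as $L_k=(L_{D,k},L_{Y,k})$ and have finite supports of arbitrary size. A *record* is the sequence of entries

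$$
(L_{D,0},L_{Y,0},S_1,D_1,Y_1,\ldots,L_{D,T-1},L_{Y,T-1},S_T,D_T,Y_T).
$$

It is *terminated* by the first occurrence of $S_k=0$, $D_k=1$ or $Y_k=1$, after which its entries are blank. Let $\mathcal E$ be the set of records terminated by the event of interest, and let $\chi$ indicate that no $S_k$ equals zero. We call $L_{Y,k},Y_k$ the $Y$-entries and $L_{D,k},D_k$ the $D$-entries.

A *law* $\mathbb P$ specifies, in each arm, the conditional distribution (kernel) of each entry given every possible past. The mass function of arm $z$ factorizes as

$$
p_z=\alpha_z\beta_z\gamma_z,
$$

where $\alpha_z$, $\beta_z$ and $\gamma_z$ are the products of the kernels of the $Y$-entries, the $D$-entries and the $S_k$. Define

$$
q_{z_Yz_D}=\alpha_{z_Y}\beta_{z_D}\chi,\qquad \nu_{z_Yz_D}=q_{z_Yz_D}(\mathcal E). \tag{1}
$$

Equation (1) is the g-formula of [1, Thm. 1]. Under exchangeability, consistency, positivity and the dismissible component conditions, it equals the risk under sustained use of the treatment components $(z_Y,z_D)$. The contrasts $\nu_{10}-\nu_{00}$ and $\nu_{11}-\nu_{10}$ are sustained separable effects, and their sum is the sustained total effect. We study $\nu_{10}$. Results for $\nu_{01}$ follow by relabelling the arms.

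**Assumption 1** (Bounded weights). For some $\Gamma\ge1$, on every record,

$$
\chi\le\Gamma\gamma_z\ \ (z=0,1),\qquad \alpha_1\chi\le\Gamma\alpha_0\gamma_0,\qquad \beta_0\chi\le\Gamma\beta_1\gamma_1 .
$$

The first condition bounds the usual weights for adherence and censoring. The other two bound the weights of the two weighted estimators in [1], evaluated on all records.

Sums without an index run over records, and $\mathrm{TV}(p,p')=\frac12\sum|p-p'|$. We write $y^\pm=\max(\pm y,0)$.

## 3. Erroneous records and the total effect

We use the two error models of [5, 6]. Tildes denote quantities computed from the erroneous law.

**Definition 1** (Corruption and contamination). A law $\tilde{\mathbb P}$ is an *$\varepsilon$-corruption* of $\mathbb P$ if $\mathrm{TV}(\tilde p_z,p_z)\le\varepsilon$ in both arms. It is an *$\varepsilon$-contamination* if $\tilde p_z\ge(1-\varepsilon)p_z$ in both arms.

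Under corruption, a fraction $\varepsilon$ of the records is altered, and these may be selected by their contents. Contamination is the special case where they are selected at random. We place no bound on the weights of $\tilde{\mathbb P}$. Our upper bounds hold for every choice of its kernels at histories of probability zero.

As a benchmark, the augmented weighting identity behind double robustness [17] shows that the total effect is stable.

**Proposition 1.** *Under Assumption 1, every $\varepsilon$-corruption satisfies $|\tilde\nu_{zz}-\nu_{zz}|\le(2\Gamma-1)\varepsilon$ for $z=0,1$.*

The proof is in Appendix A.1. Any larger bias in a separable effect must therefore come from combining the two arms.

## 4. Maximal bias of separable effects

### 4.1. A treatment with no effect

Call a law *null with risk $\nu$* if both arms have the same kernels and $\nu_{00}=\nu$. Under perfect adherence and follow-up, contamination can raise the risk in either arm to $m=(1-\varepsilon)\nu+\varepsilon$, and no higher [6]. The corresponding limit for the g-formula turns out to be

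$$
\Phi_\varepsilon(\nu)=\min_{m\le M\le1}\Big\{M+M(1-M)\,e^{-2(M-m)/\varepsilon}\Big\}. \tag{2}
$$

**Theorem 1.** *Let $\varepsilon,\nu\in(0,1)$. Consider all $T$, all null laws with risk $\nu$, and all their $\varepsilon$-contaminations, with perfect adherence and follow-up in both laws.*

*(a) The extreme values of the g-formula are*

$$
\sup\tilde\nu_{10}=\Phi_\varepsilon(\nu),\qquad \inf\tilde\nu_{10}=1-\Phi_\varepsilon(1-\nu).
$$

*(b) If $\varepsilon<1/2$ and $\nu$ is also allowed to vary, then for $z=0,1$,*

$$
\sup|\tilde\nu_{10}-\tilde\nu_{zz}|=\frac\varepsilon2\Big(3+\log\frac1{2\varepsilon}\Big).
$$

The proof is in Appendix A.4, and binary covariates suffice for sharpness. The apparent total effect is at most $\varepsilon$ in absolute value. Thus, for small $\varepsilon$, wrong records can suggest that an inert treatment has one harmful and one beneficial component that nearly cancel.

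### 4.2. General laws and finite follow-up

Let $\mathcal B_T$ be the supremum of $|\tilde\nu_{10}-\nu_{10}|$ over all laws with $T$ intervals that satisfy Assumption 1, and over their $\varepsilon$-corruptions. Put

$$
x=\Gamma\varepsilon,\qquad \psi_n(x)=n\tanh\Big(\frac{\log(1/x)}{2n}\Big),\qquad \Psi=\psi_{2T}(x)+\psi_{4T}(x),
$$

with $\psi_0=0$.

**Theorem 2.** *There is an absolute constant $\kappa$ such that the following hold for all $T\ge1$, $\Gamma\ge1$ and $0<x<1$.*

*(a) The maximal bias satisfies*

$$
x(\Psi-\kappa)\le\mathcal B_T\le x(\Psi+\kappa).
$$

*(b) If $x<1/4$, then*

$$
x\Big(1+\log\frac1{4x}\Big)\le\sup_T\mathcal B_T\le x\Big(3+\log\frac2x\Big).
$$

*(c) Under the partition $L_{Y,k}=\emptyset$, the maximal bias lies between $x(\psi_{2T}(x)-\kappa)$ and $x(\Psi/2+\kappa)$. The lower bound holds even without covariates.*

The proof is in Appendix A.5. By Proposition 1, parts (a) and (c) also hold for both separable effects, with $\kappa+2$ in place of $\kappa$.

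For fixed $T$, $\Psi\to6T$ as $x\to0$, so each interval adds to the influence of very rare errors. For fixed $x$, $\Psi\to\log(1/x)$ as $T\to\infty$, so the accumulation saturates after about $\log(1/x)$ intervals. The two terms of $\Psi$ correspond to the two directions in which the weights can drift apart. The events $D_k$ and $Y_k$ terminate the record and can drive only one of these directions. That direction has four usable entries per interval, and the other has two.

The partition in (c) is the one used for the SPRINT in [1], where it is shown to imply $Z_Y$ partial isolation. For long follow-up it halves the leading term.

When $\Gamma\ge2$, the lower bounds can be produced by misreported adherence alone. It suffices that a fraction $2\varepsilon$ of participants misreport, in a way that may depend on their whole clinical course (Appendix A.5).

## 5. Estimation

One might hope to remove the logarithm by truncating weights or using another robust estimator. This is not possible.

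**Theorem 3.** *Let $\Gamma\ge2$ and $0<x<1$. Suppose that independent records are sampled from each arm of an $\varepsilon$-corruption of a law satisfying Assumption 1. For any sample sizes and any estimator $\hat\nu$,*

$$
\sup_{\mathbb P,\tilde{\mathbb P}}\ \tilde{\mathbb E}\,|\hat\nu-\nu_{10}|\ \ge\ x\{\Psi-\log(2+\Psi)-\kappa\}.
$$

*Conversely, the plug-in estimator with saturated models satisfies $\limsup|\hat\nu-\nu_{10}|\le x(\Psi+\kappa)$ almost surely as both sample sizes grow.*

The proof, in Appendix A.6, uses the standard two-point argument [18]. The ratio of the two bounds tends to one as $\Psi\to\infty$. Hence the simple plug-in estimator of [1], with saturated models, has minimax asymptotic bias to first order, including the constant.

## 6. Numerical illustration

Table 1 evaluates Theorem 1 at $\nu=0.10$, close to the risk of 0.096 estimated in [1] for standard therapy. It is a calculation for a hypothetical inert treatment and does not use the SPRINT data.

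| $\varepsilon$ | Risk in either arm | g-formula $\tilde\nu_{10}$ | Largest spurious separable effect, over all $\nu$ |
|---|---|---|---|
| 0.001 | [0.0999, 0.1009] | [0.0968, 0.1040] | 0.0046 |
| 0.01 | [0.099, 0.109] | [0.080, 0.129] | 0.035 |
| 0.05 | [0.095, 0.145] | [0.047, 0.215] | 0.133 |

*Table 1. Sharp ranges under $\varepsilon$-contamination, with perfect adherence and unrestricted length of follow-up.*

With 1% contamination, the range for the modified treatment is about five times as wide as the range for either observed treatment.

## 7. Discussion

Sustained total and separable effects respond differently to wrong records. Repeated adjustment for non-adherence costs a constant multiple of the largest weight. Repeated switching between the arms costs an additional factor of order $\min\{T,\log(1/x)\}$. Theorem 2(b) gives a sensitivity analysis that needs only an error rate and a bound on the true weights.

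These are worst-case results, and a specified error mechanism may be much less harmful. They are informative only when $\Gamma\varepsilon$ is small, which can fail when treatment separates the covariate histories of the arms strongly. Our proof gives $\kappa=104$, which we have not optimized, so Theorems 1 and 2(b) are the ones to use numerically. We have not determined the leading term under $L_{Y,k}=\emptyset$ for short follow-up, where the two leading terms in Theorem 2(c) differ by a factor of up to $3/2$.

The inequalities behind Theorem 1 apply to any formula that takes some kernels from one law and the rest from another, including longitudinal mediation formulas. Appendix B gives a consequence outside causal inference.

## Appendix A. Proofs of the results in the main text

Entries are indexed by $i$ in temporal order, and $\Delta V_i=V_i-V_{i-1}$. Inside sums and expectations, a process written without an index denotes its final value.

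### A.1. Proof of Proposition 1

On histories with no $S_k=0$, let $V_i$ be the probability of $\mathcal E$ computed from the remaining kernels of $\tilde q_{zz}$. On the same histories, let $w_i$ be the reciprocal of the product of the true $S$-kernels through entry $i$. Set $w_i=V_i=0$ elsewhere. Define

$$
\phi=V_0+\sum_{i\text{ not an }S\text{-entry}}w_{i-1}\Delta V_i .
$$

Under $\tilde p_z$ each summand has mean zero, so $\phi$ has mean $V_0=\tilde\nu_{zz}$. Under $p_z$ the $i$th summand has mean $\mathbb E_{q_{zz}}\Delta V_i$. Since $V$ does not change at an entry $S_k=1$, these terms telescope and $\phi$ has mean $\nu_{zz}$.

Let $j$ be the last entry before some $S_k=0$, or the final entry if there is none. Summation by parts gives $\phi=w_jV_j-\sum_{i\le j}V_i\Delta w_i$. As $1=w_0\le\dots\le w_j\le\Gamma$, we have $1-\Gamma\le\phi\le\Gamma$. The two means therefore differ by at most $(2\Gamma-1)\varepsilon$. ∎

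### A.2. Inequalities for spliced laws

A *split pair* consists of two mass functions $ab$ and $a'b'$ on records. Here $a,a'$ are the products of their kernels over a fixed set $I$ of entries, and $b,b'$ are the products over the other entries. Then $a'b$ and $ab'$ are also mass functions. Write $\delta=\mathrm{TV}(ab,a'b')$.

Fix $\eta\in(0,1]$ and put $\ell=\log(1/\eta)$. For $u,v\ge-1$ and $r=\max(|u|,|v|)$, define

$$
U(u,v)=\begin{cases}
\eta+uv/\eta, & r\le\eta,\\
|u+v|-|u-v|\log(r/\eta), & \eta\le r\le1,\\
1+uv-\ell|u-v|, & \min(u,v)\le1\le\max(u,v),\\
u+v-\ell|u-v|, & \min(u,v)\ge1.
\end{cases}
$$

**Lemma 1.** *The function $U$ is concave in each variable. Moreover,*

$$
|u+v|\le U+\ell|u-v|\quad\text{on }[-1,1]^2, \tag{3}
$$

$$
4\min(u,v)^-\le U-u-v+(2+\ell)|u-v|\quad\text{on }[-1,\infty)^2. \tag{4}
$$

*Proof.* The formulas agree on their common boundaries and are symmetric in $u,v$. It suffices to check concavity in $u$.

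Let $|v|\le1$ and $v_*=\max(|v|,\eta)$. For $v_*<|u|<1$,

$$
\partial_uU=\frac v{|u|}-\operatorname{sgn}(u)\log\frac{|u|}\eta,\qquad
\partial_u^2U=-\frac{|u|+\operatorname{sgn}(u)v}{u^2}\le0 .
$$

For $|u|\le v_*$, $U$ is affine in $u$. Its slope is $v/\eta$ if $|v|\le\eta$, and $\operatorname{sgn}(v)\{1+\log(|v|/\eta)\}$ otherwise. For $u\ge1$ it is affine with slope $v-\ell$. The slopes match at all junctions except $u=v$ with $|v|>\eta$, where the slope falls by $2\log(|v|/\eta)$. If $v>1$, $U$ is piecewise affine with successive slopes $v+\ell$, $1+\ell$ and $1-\ell$. This proves concavity.

For $r\le\eta$, (3) follows from $(\eta\pm u)(\eta\pm v)\ge0$, with equal signs. For $\eta\le r\le1$ it is immediate.

For (4), take $u\ge v$. We must show that $U+\ell(u-v)$ is at least $-u-v$ when $v<0$, and at least $3v-u$ when $v\ge0$. On $[-1,1]^2$ this follows from (3). In the third region it follows from $(1+u)(1+v)\ge0$ when $v<0$, and from $1+uv+u\ge2+v\ge3v$ when $v\ge0$. In the fourth region it follows from $u\ge v$. ∎

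**Lemma 2.** *For a split pair, $\eta\in(0,1]$ and $|\theta-1|\le\eta$,*

$$
\sum\{a'b-\theta\min(ab,a'b')\}^+\le\frac{(1+\eta-\theta)^2}{4\eta}+\theta\delta\Big(1+\frac12\log\frac1\eta\Big).
$$

*Proof.* Both sides are continuous in the kernels, so we may take these to be positive. Under $a'b$, the partial products of $X=a/a'$ and $X'=b'/b$ are martingales starting at 1. At each entry at most one of them changes.

Put $u=\theta X-1$ and $v=\theta X'-1$. Lemma 1 and Jensen's inequality, applied at each entry, give

$$
\mathbb EU(u,v)\le U(\theta-1,\theta-1)=\eta+(\theta-1)^2/\eta .
$$

Since $ab=Xa'b$ and $a'b'=X'a'b$, we have $\mathbb E|u-v|=2\theta\delta$, and the sum to be bounded is $\mathbb E\min(u,v)^-$. Taking expectations in (4), with $\mathbb Eu=\mathbb Ev=\theta-1$, proves the claim. ∎

We also need bounded coordinates for a split pair. With $0/0=0$, set

$$
\bar p=\tfrac14(a+a')(b+b'),\qquad s=\frac{a'-a}{a'+a},\qquad t=\frac{b'-b}{b'+b}.
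$$

Define $s_i,t_i$ in the same way from the partial products. Both $s\bar p$ and $t\bar p$ are fixed linear combinations of $ab,a'b,ab',a'b'$, and the same identities hold for the marginals through entry $i$. Hence $s_i$ and $t_i$ are martingales under $\bar p$, starting at 0 and bounded by 1. The first changes only on $I$ and the second only outside $I$, so they are orthogonal.

Direct calculation gives $a'b'-ab=2(s+t)\bar p$. Therefore

$$
\bar{\mathbb E}|s+t|=\delta,\qquad \bar{\mathbb E}s^2+\bar{\mathbb E}t^2=\bar{\mathbb E}(s+t)^2\le2\delta. \tag{5}
$$

Differentiation shows that $\psi_n(x)$ is nondecreasing and 1-Lipschitz in $n$, and nondecreasing and $\frac12$-Lipschitz in $\log(1/x)$. Also $\psi_n(x)\le n$, and $\psi_n(x)\uparrow\frac12\log(1/x)$ as $n\to\infty$. The next lemma is a finite-step counterpart of the classical exponential bounds for transforms of bounded martingales (see [15]).

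**Lemma 3.** *Let $V$ be a $[0,1]$-valued martingale with $V_0$ constant. For a fixed set $F$ of $d$ indices, put $g_F=\sum_{i\in F}\Delta V_i$. Then for $x\in(0,1)$ and either sign,*

$$
\mathbb E\{\pm g_F-\tfrac12\psi_{2d}(x)-3\}^+\le V_0x/4 .
$$

*Proof.* The case $d=0$ is trivial. Otherwise, retain $V_0$ and the values just before and after each step in $F$, and repeat the last or the first term. This gives a martingale with $n=2d+1$ steps in which $g_F$ is the sum of the even increments or of the odd increments, respectively. Use the first version for the plus sign and the second for the minus sign. Put

$$
N_k=(-1)^k(2V_k-1),\qquad \Sigma_k=\sum_{i=0}^{k-1}N_i,\qquad G_k=2\sum_{i=1}^k(-1)^i\Delta V_i=2\Sigma_k+N_k-N_0 .
$$

Then $\pm g_F\le G_n/4+1/2$, and the conditional mean of $N_{k+1}$ given the past is $-N_k$.

Let $h=\psi_n(x)/n\in(0,1)$, $\lambda=2/(1-h^2)$ and $\rho=e^{\lambda h}(1-h)/(1+h)$. The function $e^{\lambda y}(1-y)/(1+y)$ increases on $[-h,h]$, so $\rho\ge1$. Define

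$$
f(y)=\begin{cases}1+y,&-1\le y\le h,\\ \rho^{-1}e^{\lambda y}(1-y),&h\le y\le1.\end{cases}
$$

The two pieces have the same value and slope at $h$. The second is concave because $\lambda(1-h)\le2$. Thus $f$ is concave, and $1-|y|\le f(y)\le1+y$. Furthermore,

$$
e^{\lambda y}f(-y)\le\rho f(y).
$$

This is an equality for $y\ge h$. It follows from the monotonicity above for $|y|\le h$, and from $\rho\ge1$ for $y\le-h$. By Jensen's inequality, $H_k=\rho^{-k}e^{\lambda\Sigma_k}f(N_k)$ is therefore a nonnegative supermartingale, with $H_0\le2V_0$.

Let $\tau$ be the first $k\le n$ with $\Sigma_k\ge nh$, and $\tau=\infty$ if there is none. Since $\rho^{-n}e^{\lambda nh}=1/x$, optional stopping gives $\mathbb E[f(N_\tau);\tau\le n]\le2V_0x$. By orthogonality of increments, and because $1-y^2\le2f(y)$,

$$
\mathbb E(G_n-G_{\tau\wedge n})^2\le\mathbb E[1-N_\tau^2;\tau\le n]\le4V_0x .
$$

Now $G_{\tau\wedge n}\le2nh+4$ and $(y-1)^+\le y^2/4$. Hence $\mathbb E(G_n-2nh-5)^+\le V_0x$. The claim follows from $nh\le\psi_{2d}(x)+1$. ∎

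**Lemma 4.** *Consider a split pair with $\delta\le\varepsilon$, and let $x=\Gamma\varepsilon<1$. Let $\xi$ be a $[0,1]$-valued function of the record such that $\sum ab\xi\le1/\Gamma$ and $\sum a'b\xi\le1/\Gamma$. Let $V_i$ be its conditional mean under $\bar p$ given the first $i$ entries. Suppose that*

$$
g_{F_-}-2\le g_I\le g_{F_+}+2
$$

*almost surely, for fixed sets $F_\pm$ of $d_\pm$ entries. Then*

$$
\Big|\sum(a'-a)b\,\xi\Big|\le\varepsilon\{\tfrac12\psi_{2d_+}(x)+\tfrac12\psi_{2d_-}(x)+20\}.
$$

*Proof.* We have $(a'-a)b=2s(1-t)\bar p$, and $2\bar{\mathbb E}|st|\le2\varepsilon$ by (5). Orthogonality of increments gives

$$
\bar{\mathbb E}[s\xi]=\sum_{i\in I}\bar{\mathbb E}[\Delta s_i\Delta V_i]=\bar{\mathbb E}[(s+t)g_I].
$$

Next, $1\le2(1-t)+t^2$ and $2(1-t)\bar p=(a+a')b$. Thus $V_0\le2/\Gamma+2\varepsilon\le4/\Gamma$.

Let $\tau_\pm=\frac12\psi_{2d_\pm}(x)+5$, and let $g^\circ$ be $g_I$ truncated to $[-\tau_-,\tau_+]$. Lemma 3 gives $\bar{\mathbb E}|g_I-g^\circ|\le2\varepsilon$. The variable $s+t$ has mean zero, is bounded by 2, and has absolute mean at most $\varepsilon$. Therefore

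$$
|\bar{\mathbb E}[(s+t)g_I]|\le\tfrac12(\tau_++\tau_-)\varepsilon+4\varepsilon .
$$

Multiplying by 2 and adding $2\varepsilon$ proves the claim. ∎

### A.3. The extremal laws

All laws in this subsection have constant baseline covariates and perfect adherence and follow-up.

Let $q$ be a distribution of records. Let $X,X'$ be nonnegative $q$-martingales starting at 1, where $X$ changes only at $Y$-entries and $X'$ only at $D$-entries. Give arm 1 the $Y$-kernels of $q$, and arm 0 its $D$-kernels. For the remaining kernels, multiply those of $q$ by $X_i/X_{i-1}$ in arm 0 and by $X'_i/X'_{i-1}$ in arm 1. Take the ratio to be 1 when its denominator vanishes or the history is $q$-null. This defines a law with

$$
q_{10}=q,\qquad p_0=Xq,\qquad p_1=X'q. \tag{6}
$$

If $X,X'\ge1-c>0$, the arms have the same support and Assumption 1 holds with $\Gamma=1/(1-c)$.

**Lemma 5** (Ladder). *Let $0<\eta<c$ and $J\ge1$. There is a martingale $(u,v)$ in $[-c,c]^2$ that starts at $(\eta,-\eta)$ and makes $J+1$ binary moves, changing $v,u,v,\ldots$ in turn, with the following properties. At each move, either the moving coordinate jumps to the value of the other and the process stops (it* merges*), or $u>0>v$ is preserved. With probability $\eta/c$ it never merges and ends at $(c,-c)$. Finally,*

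$$
\mathbb E|u-v|=2\eta,\qquad \mathbb E[|u|;\text{merge}]=2\eta\,\psi_J(\eta/c).
$$

*Proof.* Let $\sigma=(c/\eta)^{1/J}$ and $r_j=\eta\sigma^j$ for $0\le j\le J$. Put $r_{-1}=\eta$, $r_{J+1}=c$ and $e_j=r_{j-1}+r_j$. At move $j$, with probability $e_{j-1}/e_j$, the moving coordinate keeps its sign and takes absolute value $r_j$. Otherwise it merges.

The gap $u-v$ goes from $e_{j-1}$ to $e_j$ or to 0, so it is a martingale. Only one coordinate moves, so $(u,v)$ is also a martingale. The probability of no merge through move $j$ is $2\eta/e_j$, and a merge at move $j$ occurs at absolute value $r_{j-1}$. Summation by parts, with $r_0/e_0=r_J/e_{J+1}=1/2$, gives

$$
\sum_{j=1}^{J+1}r_{j-1}\Big(\frac{2\eta}{e_{j-1}}-\frac{2\eta}{e_j}\Big)=2\eta\sum_{j=1}^J\frac{r_j-r_{j-1}}{r_j+r_{j-1}}=2\eta J\frac{\sigma-1}{\sigma+1}=2\eta\,\psi_J(\eta/c).\qquad∎
$$

We call the negative of this process the *mirrored ladder*.

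**Lemma 6.** *Let $T\ge3$ and $0<2\delta<c<1$. There is a law with binary covariates and $\mathrm{TV}(p_0,p_1)=\delta$ that satisfies Assumption 1 with $\Gamma=1/(1-c)$, and for which*

$$
\nu_{10}-\frac{\nu_{00}+\nu_{11}}2\ge\frac\delta2\{1+\psi_{4T-8}(2\delta/c)+\psi_{2T-5}(2\delta/c)\}.
$$

*There is such a law without covariates if the right side is replaced by $\frac\delta2\psi_{2T-4}(2\delta/c)$.*

*Proof.* Put $\eta=2\delta$. We use (6) with $X=1+u$ and $X'=1+v$, starting from $u=v=0$. Let $L_{D,1}$ send $v$ to $\pm\eta$ and let $L_{Y,1}$ send $u$ to $\pm\eta$, by fair coins. If $u=v$, make no further moves.

From $(\eta,-\eta)$, run the ladder on the $4T-7$ entries $D_2,Y_2,L_{D,2},L_{Y,2},\ldots,D_T$. A merge at $D_k$ is coded as $D_k=1$ and has $u>0$. A merge at $Y_k$ is coded as $Y_k=1$ and has $u<0$.

From $(-\eta,\eta)$, run the mirrored ladder on the $2T-4$ covariates $L_{D,2},L_{Y,2},\ldots,L_{Y,T-1}$. Set all unused entries other than the $S_k$ to zero, except that $Y_T$ indicates $u<0$.

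Then $\mathcal E=\{u<0\}$ and $\mathrm{TV}(p_0,p_1)=\frac12\mathbb E|u-v|=\delta$. Since $\mathbb Eu=0$, Lemma 5 gives

$$
\nu_{10}-\nu_{00}=\mathbb Eu^-=\tfrac12\mathbb E|u|=\delta+\frac\delta2\{\psi_{4T-8}(\eta/c)+\psi_{2T-5}(\eta/c)\}.
$$

The first claim follows from $|\nu_{11}-\nu_{00}|\le\delta$.

Without covariates, make the first two moves at $D_1$ and $Y_1$. Code $v=\eta$ as $D_1=1$, and otherwise code $u=-\eta$ as $Y_1=1$. With probability $1/4$ the record continues from $(\eta,-\eta)$. Run the ladder on the $2T-3$ entries $D_2,Y_2,\ldots,D_T$ and set $Y_T=0$. Again $\mathcal E=\{u<0\}$ and $\frac12\mathbb E|u-v|=\delta$, while now $\frac12\mathbb E|u|=\frac\delta2\{1+\psi_{2T-4}(\eta/c)\}$. ∎

### A.4. Proof of Theorem 1

*Upper bounds.* Regard $\tilde p_0,\tilde p_1$ as a split pair with $I$ the $Y$-entries, so that $a'b=\tilde q_{10}$. Let $\mu=\min(\tilde p_0,\tilde p_1)$. The measure $\mu-(1-\varepsilon)p_0$ is nonnegative and has mass $\varepsilon-\delta$. Hence $\delta\le\varepsilon$ and $\mu(\mathcal E)\le m-\delta$.

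For $M\in[m,1]$, put

$$
\eta=e^{-2(M-m)/\varepsilon},\qquad\theta=1+\eta(1-2M).
$$

Then $\mu(\mathcal E)+\delta(1+\frac12\log\frac1\eta)\le M$, and Lemma 2 yields

$$
\tilde\nu_{10}\le\theta M+\eta M^2=M+\eta M(1-M).
$$

Thus $\tilde\nu_{10}\le\Phi_\varepsilon(\nu)$. The same argument for the complement of $\mathcal E$ gives $1-\tilde\nu_{10}\le\Phi_\varepsilon(1-\nu)$. For (b), Lemma 2 with $\theta=1$ and $\eta=2\varepsilon$ bounds $\mathrm{TV}(\tilde q_{10},\tilde p_z)$ by the stated quantity.

*Sharpness of (a).* The derivative of the objective in (2) is $\theta-2\eta M(1-M)/\varepsilon$. It equals $2(1-m)(1-m/\varepsilon)<0$ at $M=m$, and $1-\eta>0$ at $M=1$. A minimizer is therefore interior, and satisfies $\eta<1$ and

$$
\theta\varepsilon=2\eta M(1-M). \tag{7}
$$

Fix this $M$ and start at $u=v=\theta-1$. Move $v$ and then $u$, independently, to $-\eta$ with probability $M$ and to $\eta$ otherwise. If they differ, run the ladder or its mirror with $c=1$. Record all moves in the covariates, allow no events before $Y_T$, and let $Y_T$ indicate $\min(u,v)<0$.

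Define $\tilde{\mathbb P}$ by (6), with $X=(1+u)/\theta$ and $X'=(1+v)/\theta$. The two ladders are equally likely, so the merge point is symmetrically distributed. Lemma 5 and (7) give

$$
\begin{aligned}
\mathrm{TV}(\tilde p_0,\tilde p_1)&=2\eta M(1-M)/\theta=\varepsilon,\\
\tilde\nu_{10}&=M^2+2M(1-M)\{\eta+(1-\eta)/2\}=M+\eta M(1-M),\\
\theta\mu(\mathcal E)&=M^2(1-\eta)+M(1-M)\{1-\eta-2\eta\psi_J(\eta)\}=\theta\{M-\varepsilon-\varepsilon\psi_J(\eta)\}.
\end{aligned} \tag{8}
$$

The last equality uses $M(1-\eta)=\theta(M-\varepsilon)$, which follows from (7). Thus $\tilde\nu_{10}=\Phi_\varepsilon(\nu)$, and $\tilde{\mathbb P}$ is an $\varepsilon$-contamination of the null law $\mu/(1-\varepsilon)$. The risk of this null law tends to $\nu$ as $J\to\infty$.

To obtain risk exactly $\nu$, carry out the construction for some $\nu'<\nu$, with $J$ large enough that the risk is below $\nu$. On $\{\min(u,v)\ge0\}$, raise the probability of $Y_T=1$ equally in both arms until the risk is $\nu$. This preserves the distance between the arms and cannot decrease $\tilde\nu_{10}$. Now let $\nu'\uparrow\nu$ and use the continuity of $\Phi_\varepsilon$. Exchanging the two values of $Y_T$ gives the infimum.

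The same extremes are approached if $\tilde{\mathbb P}$ must satisfy positivity. For this, start from a slightly smaller $\varepsilon$ and perturb the covariate kernels to be positive before the final adjustment.

*Sharpness of (b).* Use the same construction with $M=1/2$, $\theta=1$ and $\eta=2\varepsilon$, which satisfy (7). At $(X,X')=(2,0)$, change the final kernel of arm 0 so that $Y_T=0$. At $(X,X')=(0,2)$, change the kernel of arm 1 so that $D_T=1$. Neither change affects $\tilde q_{10}$ or $\mu$, and now $\tilde\nu_{00}=\tilde\nu_{11}=\mu(\mathcal E)$. By (8),

$$
\tilde\nu_{10}-\tilde\nu_{zz}=\tfrac32\varepsilon+\varepsilon\psi_J(2\varepsilon).
$$

Letting $J\to\infty$ completes the proof. ∎

### A.5. Proof of Theorem 2

We use two split pairs. The first is $(p_1,\tilde p_1)$ with $I$ the $Y$-entries, so $a=\alpha_1$ and $b=\beta_1\gamma_1$. Its weight is $w=\beta_0\chi/b$. The second is $(p_0,\tilde p_0)$ with $I$ the $D$-entries, so $a=\beta_0$ and $b=\alpha_0\gamma_0$. Its weight is $w=\alpha_1\chi/b$. With $0/0=0$, Assumption 1 gives in both cases

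$$
0\le w\le\Gamma,\qquad\sum abw=\sum a'bw=1. \tag{9}
$$

*Upper bound in (b).* Lemma 2 with $\theta=1-\eta$ implies

$$
\sum\{(1-\eta)a-a'\}^+b=\sum\{a'-(1-\eta)a\}^+b-\eta\le\varepsilon\Big(1+\frac12\log\frac1\eta\Big).
$$

Since $(a-a')^+\le\eta a+\{(1-\eta)a-a'\}^+$, taking $\eta=x/2$ and using (9) gives

$$
\sum(a-a')^+bw\le\frac x2\Big(3+\log\frac2x\Big).
$$

Finally,

$$
(\alpha_1\beta_0-\tilde\alpha_1\tilde\beta_0)^+\le(\alpha_1-\tilde\alpha_1)^+\beta_0+\alpha_1(\beta_0-\tilde\beta_0)^+ .
$$

Multiplying by $\chi$ and summing shows that $\mathrm{TV}(q_{10},\tilde q_{10})\le x(3+\log\frac2x)$.

*Upper bounds in (a) and (c).* With $\Pi=(\tilde\alpha_1-\alpha_1)(\tilde\beta_0-\beta_0)$,

$$
\tilde\nu_{10}-\nu_{10}=\sum_{\mathcal E}(\tilde\alpha_1-\alpha_1)\beta_0\chi+\sum_{\mathcal E}\alpha_1(\tilde\beta_0-\beta_0)\chi+\sum_{\mathcal E}\Pi\chi . \tag{10}
$$

We begin with the last term. Let $s$ and $s'$ be the coordinate $s$ of the first and second split pair, respectively, and put

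$$
e=s^2(\alpha_1+\tilde\alpha_1)\beta_0,\qquad e'=s'^2\alpha_1(\beta_0+\tilde\beta_0).
$$

Because $(a+a')b\le4\bar p$, (5) and (9) give $\sum e\chi\le8x$ and $\sum e'\chi\le8x$.

Note that $\Pi=ss'(\alpha_1+\tilde\alpha_1)(\beta_0+\tilde\beta_0)$, and suppose $s>0>s'$. If $|s'|\le2s$, then $|\Pi|\le4e$ because $\tilde\beta_0\le\beta_0$. Otherwise $s<1/2$, so $\alpha_1+\tilde\alpha_1\le4\alpha_1$ and $|\Pi|\le2e'$. The case $s'>0>s$ is symmetric, so $\Pi^-\le4(e+e')$. Since $\sum\Pi\chi=0$, the last term of (10) is at most $\sum\Pi^-\chi\le64x$ in absolute value.

By (9), each of the first two terms has absolute value $\Gamma|\sum(a'-a)b\xi|$, where we may choose either $\xi=w1_{\mathcal E}/\Gamma$ or $\xi=w1_{\mathcal E^c}/\Gamma$. We apply Lemma 4 using the following observation. Let $F$ be a set of entries among the $S_k,D_k,Y_k$, and suppose that $\xi$ vanishes on all records terminated by an entry of $F$. At such an entry, either the record is terminated and $V$ falls to zero, or $V$ does not decrease. A record is terminated at most once, so $g_F\ge-1$.

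For the first pair, take $\xi=w1_{\mathcal E^c}/\Gamma$, which vanishes on records terminated by a $Y_k$. For the second, take $\xi=w1_{\mathcal E}/\Gamma$, which vanishes on records terminated by a $D_k$. In both cases Lemma 4 applies with $F_+=I$ and $F_-$ the covariates in $I$, so that $(d_+,d_-)=(2T,T)$. Each term is at most $x(\Psi/2+20)$ in absolute value. This proves the upper bound in (a) with $\kappa=104$.

Now let $L_{Y,k}=\emptyset$. The same choice for the first pair gives $(d_+,d_-)=(T,0)$. For the second pair, take instead $\xi=w1_{\mathcal E^c}/\Gamma$. It vanishes on records terminated by an $S_k$ or a $Y_k$, and these are all the entries outside $I$. Hence $g_I=\xi-V_0-g_{I^c}\le2$, and Lemma 4 applies with $(d_+,d_-)=(0,2T)$. The total is at most $x(\Psi/2+104)$.

*Lower bounds.* Take the law of Lemma 6 with $\delta=2x$, and let $S_1=1$ have probability $1/\Gamma$ in both arms. Call the result $\tilde{\mathbb P}$. Let $\mathbb P$ be the null law whose arms both equal $(\tilde p_0+\tilde p_1)/2$, with the same $S$-kernels. It satisfies Assumption 1, and

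$$
\mathrm{TV}(p_z,\tilde p_z)=\frac{\delta}{2\Gamma}=\varepsilon,\qquad \nu_{10}=\frac{\tilde\nu_{00}+\tilde\nu_{11}}2 .
$$

Therefore, if $T\ge3$ and $4x<c<1$,

$$
\mathcal B_T\ge x\{1+\psi_{4T-8}(4x/c)+\psi_{2T-5}(4x/c)\}.
$$

Letting $T\to\infty$ and $c\to1$ gives the lower bound in (b).

For (a) we may assume $\Psi>\kappa$, which forces $T\ge3$ and $x<1/8$. With $c=1/2$, the Lipschitz properties of $\psi$ give $\mathcal B_T\ge x(\Psi-12-\log8)$. The law without covariates gives the lower bound in (c) in the same way. ∎

*Misreported adherence.* In this construction, let adherers and non-adherers have a clinical course $o$ with the same distribution $q_{00}=(\tilde q_{00}+\tilde q_{11})/2$. In arm $z$, let a participant with course $o$ report full adherence with probability $\tilde q_{zz}(o)/\{\Gamma q_{00}(o)\}\le2/\Gamma$, and $S_1=0$ otherwise. Couple this report maximally with true adherence, which has probability $1/\Gamma$. The reported record has law $\tilde p_z$, and the report is wrong with probability $\sum|\tilde q_{zz}-q_{00}|/\Gamma=2\varepsilon$.

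### A.6. Proof of Theorem 3

For the lower bound we may assume $\Psi>\kappa$, so $T\ge3$. Put

$$
c=1/\Psi,\qquad\Gamma'=(1-c)\Gamma\ge1,\qquad\delta=4\Gamma'\varepsilon .
$$

Since $x\le e^{-\Psi}$, we have $2\delta/c\le8x\Psi<1$. Let $\mathbb P$ be the law of Lemma 6, modified so that $S_1=1$ has probability $1/\Gamma'$. Let $\mathbb P'$ be the null law obtained by averaging its arms.

Both laws satisfy Assumption 1 with the bound $\Gamma$. Both also arise from causal models satisfying the identification conditions of [1]: generate the entries with independent errors, with the $Y$-kernels indexed by $Z_Y$ and the $D$-kernels by $Z_D$.

The two laws are at distance $\delta/(2\Gamma')=2\varepsilon$ in each arm, so their armwise midpoint is an $\varepsilon$-corruption of both. When the data come from this midpoint, any estimator has expected error at least $\frac12|\nu_{10}-\nu'_{10}|$ for one of the two laws. By Lemma 6, this is at least

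$$
(1-c)x\{\Psi-12-\log(8\Psi)\}\ge x(\Psi-\log\Psi-16).
$$

For the converse, fix $\varepsilon'\in(\varepsilon,1/\Gamma)$. The set of records is finite, so almost surely the empirical law is eventually an $\varepsilon'$-corruption of the true law. Apply Theorem 2(a) and let $\varepsilon'\downarrow\varepsilon$. ∎

## Appendix B. Implications for related work

In a two-party protocol with private randomness, the transcript has mass function $ab$, where $a$ depends on the input of one party and $b$ on that of the other. Two input pairs thus give a split pair. The cut-and-paste lemma [11] states that the Hellinger distance between $a'b$ and $ab'$ equals that between $ab$ and $a'b'$. In total variation this gives a bound of order $\sqrt\delta$. The optimal bound is as follows.

**Proposition 2.** *If $\mathrm{TV}(ab,a'b')=\delta\in(0,1)$, then*

$$
\mathrm{TV}(a'b,ab')\le\delta\log(e/\delta).
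$$

*For every such $\delta$, no smaller bound holds for all numbers of rounds.*

*Proof.* We have $a'b-ab'=2(s-t)\bar p$. Apply (3) to $(u,v)=(s,-t)$ with $\eta=\delta$. By Lemma 1 and (5),

$$
\mathrm{TV}(a'b,ab')=\bar{\mathbb E}|s-t|\le U(0,0)+\delta\log(1/\delta)=\delta\log(e/\delta).
$$

For sharpness, send $u$ and $v$ from 0 to $\pm\delta$ by fair coins. If they differ, run the ladder or its mirror with $c=1$. Define the kernels of $a',a,b',b$ by multiplying the transition probabilities by the ratios of successive values of $1+u$, $1-u$, $1-v$, $1+v$, respectively, as in (6). Then $\bar p$ is the law of this process and $(s,t)=(u,-v)$.

Lemma 5 gives $\bar{\mathbb E}|s+t|=\delta$ and $\bar{\mathbb E}|s-t|=\delta\{1+2\psi_J(\delta)\}$. The latter tends to $\delta\log(e/\delta)$ as $J\to\infty$. ∎
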